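\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cf}{\mathcal{C}_{\mathrm{fix}}}
\newcommand{\Cr}{\mathcal{C}_{\mathrm{ran}}}
\newcommand{\df}{\delta_{\mathrm{fix}}}
\newcommand{\dr}{\delta_{\mathrm{ran}}}

\title{The Price of Fixed-Design FDR Control over Networks}
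\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ sites tests $m$ hypotheses with independent uniform null
p-values. Pournaderi (2026) gives two kinds of finite-sample false discovery
rate (FDR) guarantee for this problem: one under a random-site mixture model,
and a stronger one for every fixed design, with arbitrary non-null p-values.
We show that the stronger guarantee has a price in power that no procedure
can avoid, even with unlimited communication and data that follow the
random-site model. Let $\alpha\le1/4$ be the level and $n=m/N\ge\log^2m$. On
an explicit family of networks whose sites share one null rate, the
unavoidable worst-case power loss against the best interval rule has order
$(Nn^4)^{-1/7}$ under the random-site guarantee. Under the fixed-design
guarantee it has order $(Nn^4)^{-1/7}+n^{-2/3}$, up to a logarithmic factor in
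the last term. The orders agree for $N\le m^{2/5}$ and differ polynomially for
$N=m^\gamma$ with $2/5<\gamma<1$. The upper bounds use a fourth-moment estimate
of the number of nulls, which needs no oracle tuning when $N\ge m^{2/5}$. In a
second family, with no nulls and rapidly varying densities, power tends to one
under the random-site guarantee, while under the fixed-design guarantee its
worst case can be forced arbitrarily close to the trivial value $\alpha$.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

\subsection{The problem: two guarantees for one error rate}

When many sites test hypotheses and report their discoveries together, the
false discovery rate \citep{BH} must be controlled for the combined list. Such
a guarantee always refers to a class of distributions. A larger class protects
the analyst against more, but it leaves fewer procedures to choose from.

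\citet{P26} uses two classes to obtain finite-sample versions of greedy
aggregation, an algorithm that is asymptotically as powerful as the best
interval rule \citep{PX}. The cross-fit procedures (CFGA) are proved valid
under a \emph{random-site model}, in which hypotheses are i.i.d.\ and each site
has its own mixture of nulls and non-nulls. Budgeted BONuS-GA, the main
procedure, is valid for every \emph{fixed design}. It gives up some power,
which the paper attributes to the per-site budgets used in its proof.

This suggests asking whether a better procedure could have the fixed-design
guarantee and still be as powerful as the procedures that are only valid under
the random-site model. We show that in general it cannot.

\subsection{Contributions}

The common idea is that \emph{a fixed design can imitate the evidence for many
non-nulls by using only a few}. We apply it to two families of networks. In
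both, power is measured on the family, while validity is required under every
distribution that the guarantee covers.

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{A polynomial gap with exact exponents
(Section~\ref{sec:main}).} For the family of Section~\ref{sec:example}, levels
$\alpha\le1/4$ and average site size $n=m/N\ge\log^2m$,
Theorem~\ref{thm:main} determines the power that each guarantee costs. The
random-site cost is found up to constants. The fixed-design cost is found up
to constants for $N\le m^{2/5}$, where the two costs have the same order, and
up to a factor $(\log m)^{2/3}$ otherwise. Beyond $m^{2/5}$ sites the exponents
separate (Table~\ref{tab:rates}). This happens inside the range $N=O(\sqrt m)$
for which \citet{P26} keeps the communication budget of the greedy.

\item \textbf{An almost total gap (Section~\ref{sec:extreme}).} For every
level $\alpha$, every $\eta>0$ and every $N$ dividing $m$,
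Theorem~\ref{thm:extreme} gives a family with no nulls on which a random-site
procedure has power $1-o(1)$. Every fixed-design procedure has power at most
$\alpha+\eta+o(1)$ on some member of the family. Rejecting everything with
probability $\alpha$, without looking at the data, already has power $\alpha$.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{The unavoidable power loss in Theorem~\ref{thm:main}, up to constants
and powers of $\log m$. In the last column the fixed-design loss is at least
$c/\log^2m$.}
\label{tab:rates}
\begin{tabular}{@{}lccccc@{}}
\toprule
Number of sites & $1$ & $m^{2/5}$ & $m^{1/2}$ & $m^{4/5}$ & $m/\log^2m$\\
\midrule
Random-site guarantee & $m^{-4/7}$ & $m^{-2/5}$ & $m^{-5/14}$ & $m^{-8/35}$ & $m^{-1/7}$\\
Fixed-design guarantee & $m^{-4/7}$ & $m^{-2/5}$ & $m^{-1/3}$ & $m^{-2/15}$ & $m^{0}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is borrowed and what is new.} The two guarantees and the
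benchmark come from \citet{P26} and \citet{PX}. Estimating a sum of absolute
values by polynomials, with lower bounds from moment matching, follows
\citet{LNS} and \citet{CL}. Our quartic is the one in the fourth moment method
of \citet{Berger}. Absorbing the difference between two laws into a small
contamination is standard in robust statistics \citep{CGR}. The statistic in
Section~\ref{sec:extreme} is of the type introduced for unseen species by
\citet{GT}. What is new is the separation of the two guarantees, its rates and
threshold, and the finite-sample validity of the procedures that attain them.

\subsection{A running example: two kinds of site}
\label{sec:example}

Call $(0,\frac12]$ the \emph{head} and $(\frac12,1]$ the \emph{tail}, and split
the tail into the windows $A_+=(\frac12,\frac34]$ and $A_-=(\frac34,1]$. Fix
$r\in[\frac23,1)$ and put $\kappa=r(1-r)$. For $|\theta|\le\frac14$ define the
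probability density
\[
g_\theta(t)=\begin{cases}
\max\{r,\sqrt{\kappa/t}\},& 0<t\le\frac12,\\
r(1+\theta),& t\in A_+,\\
r(1-\theta),& t\in A_-.
\end{cases}
\]
A site with parameter $\theta$ has p-value density $g_\theta$ and null rate
$r(1-|\theta|)$. It has strong signals near zero and some weak signals in one
window. The other window contains no signal, so the null rate equals the
minimum of the density, the usual condition for identifying it \citep{GW}.

For $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$ let $\PP_{\boldsymbol\theta}$
be the random-site model with equally likely sites and these parameters. Our
family is $\boldsymbol\theta\in\{-a,a\}^N$ with $0\le a\le\frac14$. All sites
then have the same null rate and the same optimal threshold. They differ only
in which window is free of signal.

\subsection{Related work}

Optimal FDR procedures have been derived under strong control over fixed
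configurations \citep{Rosset} and under a known two-groups model
\citep{HR,NW}. \citet{RV} prove that the oracle cannot always be matched when
the null distribution is unknown, by giving the same data two explanations.
Our lower bounds have the same form, but the null is known to be uniform.

The closest recent work on unknown null rates is that of \citet{GR}. They
estimate the null rate from the emptiest interval of the pooled p-values, prove
finite-sample FDR control, and show near-optimality within a class of adaptive
Benjamini--Hochberg (BH) procedures. Their procedures have the fixed-design
guarantee, so our lower bounds apply to them. We know of no earlier result that
separates, in attainable power, validity for all fixed designs from validity
for all i.i.d.\ mixtures.

\section{Observations, assumptions, and error criterion}
\label{sec:setting}

The data are pairs $(I_k,P_k)$, $1\le k\le m$, consisting of a site label
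$I_k\in\{1,\dots,N\}$ and a p-value. A procedure is any measurable, possibly
randomized, map from the data to a rejection set. It makes $R$ rejections, of
which $V$ are null, and $\FDR=\E[V/(R\vee1)]$. We restate the two assumptions of
\citet{P26}.

\begin{assumption}[Fixed design]\label{ass:fix}
The labels and the set of nulls are deterministic. The null p-values are
i.i.d.\ uniform on $[0,1]$ and independent of the other p-values, whose joint
law is unrestricted.
\end{assumption}

\begin{assumption}[Random-site model]\label{ass:ran}
The hypotheses are i.i.d. Each belongs to site $i$ with probability $q^{(i)}$,
and is then null with probability $r_0^{(i)}$. A null p-value is uniform, and a
non-null p-value at site $i$ has an arbitrary law $F_i$.
\end{assumption}

We allow $q^{(i)}=0$; this changes no guarantee, since the FDR is continuous in
$q$. Let $\Cf$ and $\Cr$ be the classes of procedures with $\FDR\le\alpha$ under
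every law satisfying Assumption~\ref{ass:fix} and Assumption~\ref{ass:ran},
respectively. Conditioning on the labels and the null set shows that
$\Cf\subseteq\Cr$. Budgeted BONuS-GA belongs to $\Cf$.

\paragraph{The best interval rule.} In the running example, integration gives
\begin{equation}\label{eq:dual}
\int_0^1\bigl(s\,g_\theta(t)-r(1-|\theta|)\bigr)_+dt=\frac{s^2(1-r)}{1-|\theta|}
\qquad\text{for }0\le s\le\frac{1-|\theta|}{1+|\theta|}.
\end{equation}
Let $\alpha\le\frac14$, $\boldsymbol\theta\in\{\pm a\}^N$, $\pi_0=r(1-a)$ and
$K_a=4(1-r)/(1-a)$. Consider fixed rejection regions, one per site, of total
probability $x$ and null probability $x_0$. The best interval rule maximizes
$x-x_0$ subject to $x_0\le\alpha x$. By \eqref{eq:dual} with $s=2\alpha$ we have
$x_0\ge2\alpha x-\alpha^2K_a$. Hence $x\le\alpha K_a$ and
$x-x_0\le\alpha(1-\alpha)K_a$. The common region $(0,t(y)]$ with
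\begin{equation}\label{eq:ty}
t(y)=4\kappa y^2/\pi_0^2\quad\text{has}\quad x=K_ay,\quad x_0=K_ay^2
\qquad(0\le y\le\tfrac38),
\end{equation}
so the bound is attained at $y=\alpha$.

\paragraph{Power loss.} Power is the expected number of true discoveries
divided by the expected number of non-nulls. The loss of a procedure $\varphi$
against the best interval rule, and the \emph{price} of a guarantee
$\mathcal C$, are
\[
\Loss(\varphi,a)=\max_{\boldsymbol\theta\in\{\pm a\}^N}
\frac{\alpha(1-\alpha)K_am-\E_{\boldsymbol\theta}[R-V]}{(1-\pi_0)m},
\qquad
\Delta(\mathcal C)=\sup_{0\le a\le1/4}\ \inf_{\varphi\in\mathcal C}\Loss(\varphi,a).
\]
The procedure in this infimum may depend on $r$ and $a$. It therefore knows the
optimal threshold, and loses power only because it must remain valid outside
the family.

Constants $c,C>0$ may change from line to line. Unless stated otherwise they
depend only on $\alpha$ and $r$.

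\section{The price of each guarantee}
\label{sec:main}

\subsection{Idea}

Give a tail p-value the sign $+1$ in $A_+$ and $-1$ in $A_-$. Let $T_i$ be the
number of tail p-values at site $i$ and $X_i$ the sum of their signs. Storey's
estimate of the number of nulls at the site is essentially $2T_i$ \citep{STS}.
If the signs have mean $\theta_i$, then at least a fraction $|\theta_i|$ of the
tail mass is non-null, and $2T_i|\theta_i|$ could be subtracted. There is no
unbiased estimate of $|\theta_i|$, so we use a polynomial below it: for $b>0$,
\begin{equation}\label{eq:quartic}
|\theta|-\Bigl(\frac{3\theta^2}{2b}-\frac{\theta^4}{2b^3}\Bigr)
=\frac{|\theta|\,(|\theta|-b)^2\,(|\theta|+2b)}{2b^3}\ \ge\ 0 .
\end{equation}
Equality holds at $|\theta|=b$. The two guarantees differ in how small $b$ may
be. Put
\[
\dr=(Nn^4)^{-1/7},\qquad \df=\dr+n^{-2/3},\qquad n=m/N .
\]

\subsection{The procedure}

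\begin{algo}[Fourth-moment BH]\label{alg}
\emph{Inputs:} the level $\alpha$ and $\delta\in\{\dr,\df\}$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Site summaries.} Call site $i$ \emph{regular} if
$n/4\le T_i\le n$. At a regular site let $U_{2,i}$ and $U_{4,i}$ be the averages
of the products of two and of four distinct signs.
\item \textbf{Tuning.} In the \emph{preset} version, all $b_i$ equal a given
number in $[8\delta,1]$. In the \emph{cross-fit} version, divide the sites into
two fixed groups whose sizes differ by at most one. Let $\bar U$ be the average
of $U_{2,l}$ over the regular sites $l$ in the group not containing $i$ (zero
if there are none), and set $b_i=\max\{64\delta^2,\bar U\}^{1/2}$.
\item \textbf{Estimated number of nulls.} Put $f_i=0$ at irregular sites. With
an absolute constant $C_1$, put
\[
f_i=T_i\Bigl(\frac{3U_{2,i}}{2b_i}-\frac{U_{4,i}}{2b_i^3}\Bigr)\ \text{at regular sites},
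\qquad
Y=2\sum_i(T_i-f_i)+C_1m\delta,\qquad M=\max\{Y,m/4\}.
\]
\item \textbf{Output.} Apply the step-up rule with critical values
$\min\{\alpha j/M,\frac12\}$, $1\le j\le m$, to the pooled p-values.
\end{enumerate}
\end{algo}

\subsection{Main result}

\begin{proposition}[Finite-sample validity]\label{prop:valid}
There are absolute constants $n_0,C_1$ such that, for $n\ge n_0$ and every
$\alpha\in(0,1)$, both versions of Algorithm~\ref{alg} belong to $\Cr$ when
$\delta=\dr$, and to $\Cf$ when $\delta=\df$.
\end{proposition}

\begin{theorem}[The two prices]\label{thm:main}
Fix $\alpha\in(0,\frac14]$ and $r\in[\frac23,1)$. For all sufficiently large $m$
and all $1\le N\le m/\log^2m$,
\begin{align}
c\,\dr&\le\Delta(\Cr)\le C\dr,\label{eq:ran}\\
c\bigl(\dr+(n\log m)^{-2/3}\bigr)&\le\Delta(\Cf)\le C\bigl(\dr+n^{-2/3}\bigr).\label{eq:fix}
\end{align}
The upper bounds are attained by the preset version of Algorithm~\ref{alg} with
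$b_i=\max\{a,8\delta\}$. If $N\ge m^{2/5}$, the cross-fit version, which uses
neither $a$ nor $r$, has loss at most $C\delta$ for every $a\in[0,\frac14]$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}, and the other claims in
Appendix~\ref{app:upper}. Since $n^{-2/3}\le\dr$ exactly when $N\le m^{2/5}$,
the two prices have the same order in that range. For $N\asymp m^\gamma$ with
$\frac25<\gamma<1$,
\[
\Delta(\Cf)/\Delta(\Cr)=m^{(5\gamma-2)/21+o(1)} .
\]

\paragraph{Why it works.} Compare parameters $\pm a$ with parameters that equal
$0$ at three quarters of the sites and $\pm2a$ at the others. The second network
has a null rate larger by order $a$, so it requires a smaller threshold. The
first three moments of the parameters agree, and the likelihood ratio at one
site is typically $1+O(n^2a^4)$. The squared Hellinger distance between the
networks is therefore $O(Nn^4a^8)$. If this is small compared with $a$, no valid
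procedure can use the larger threshold without losing power of order $a$ in
some other way. This gives the scale $\dr$, which improves as sites are added.

A fixed design can remove the discrepancy at each site. It declares a fraction
of about $n^2a^4$ of the sites entirely non-null, and chooses their p-values to
make up the difference between the two laws. Adding sites now provides almost no
evidence. The extra non-nulls are negligible when $n^2a^4\ll a$, which gives the
scale $n^{-2/3}$.

\subsection{Communication}
\label{sec:comm}

The lower bounds allow the center to see all the data. In Algorithm~\ref{alg},
$M$ depends only on the pairs $(T_i,X_i)$, which take $O(N\log m)$ bits, while
Step~4 is centralized. If $r$ is known and $N\ge m^{2/5}$, Step~4 can be replaced
by a check of one threshold. The center broadcasts the pairs, and each site
computes
\[
\tilde t=\min\{\tfrac12,\ 4\kappa(\alpha m/M-m^{-1/2}\log m)_+^2\}
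\]
and reports how many of its p-values are at most $\tilde t$. These are rejected
if their total number is at least $M\tilde t/\alpha$; otherwise nothing is
rejected. This takes two rounds and $O(N\log m)$ bits, counting a broadcast once,
and it keeps both the validity and the loss bounds
(Appendix~\ref{app:power}).

\subsection{Remarks}

\begin{remark}[Which freedom is costly]\label{rem:freedom}
The proof of Proposition~\ref{prop:valid} conditions on the labels. The rate
$\dr$ thus remains available if validity is required for fixed site sizes with an
i.i.d.\ mixture at each site. On the other hand, our fixed-design lower bounds
use only mixtures of designs with deterministic non-null p-values. They apply to
every procedure that controls FDR for independent p-values with uniform nulls.
The cost comes from dropping the common mixture law within a site. Neither fixed
site sizes nor dependence among non-nulls is responsible for it.
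\end{remark}

\section{An extreme example: full power against trivial power}
\label{sec:extreme}

With more windows per site the gap can be almost total. Let $N$ divide $m$ and
fix an integer $L$. At each site, cut $[0,1]$ into $n$ equal \emph{blocks}, and
cut each block into $L$ equal \emph{cells}. The network has $m$ blocks and $Lm$
cells. For a nonempty set $S$ of cells, let $\PP_S$ be the random-site model in
which every hypothesis is non-null and $(I_k,P_k)$ is uniform on the union of
the cells in $S$. Call $S$ \emph{balanced} if $\bigl||S|-Lm/2\bigr|\le m^{0.9}$
and at most $2^{1-L}m$ blocks lie entirely in $S$.

\begin{theorem}[An almost total gap]\label{thm:extreme}
Fix $\alpha\in(0,1)$ and $L$ with $2^L\ge32/\alpha$. As $m\to\infty$, uniformly
over $N$ dividing $m$,
\[
\sup_{\varphi\in\Cr}\ \min_{S\ \mathrm{balanced}}\E_S[R/m]=1-o(1),
\qquad
\sup_{\varphi\in\Cf}\ \min_{S\ \mathrm{balanced}}\E_S[R/m]\le\alpha+\frac2L+o(1).
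\]
\end{theorem}

The proof is in Appendix~\ref{app:extreme}. Under i.i.d.\ sampling, the
frequencies of repeated hits in the cells certify that most of the probability
lies in blocks with a nearly empty cell, and such blocks can hold few nulls. A
fixed design reproduces those frequencies exactly by adding about $m/L$
non-nulls to uniform noise. When $n$ is constant, the site densities range over
a fixed finite set of histograms, so the gap is present at every constant site
size.

\section{Discussion}

No improvement of budgeted BONuS-GA that keeps its guarantee can match, on all
random-site networks, the power that the weaker guarantee permits. This is a
statement about the guarantees. We do not claim that CFGA attains the
random-site rate, or that our gap explains the simulations of \citet{P26}. Both
of our families have non-monotone densities with an unknown signal-free region,
and our constants are not tuned for practical use. Two questions remain.

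\paragraph{The logarithm.} For large $N$ the bounds in \eqref{eq:fix} differ by
a factor of order $(\log m)^{2/3}$. We do not know the correct power of the
logarithm.

\paragraph{Shape constraints.} It would be useful to know whether a polynomial
gap can occur on a family whose densities are all decreasing.

\appendix

\section{Lower bounds in Theorem~\ref{thm:main}}
\label{app:lower}

Let $0<a\le1/30$. Let $\bP$ be the mixture of $\PP_{\boldsymbol\theta}$ over
uniform $\boldsymbol\theta\in\{\pm a\}^N$. To define $\bQ_\zeta$, draw the
$\theta_i$ independently, equal to $0,2a,-2a$ with probabilities
$\frac34,\frac18,\frac18$, and generate data from $\PP_{\boldsymbol\theta}$. Then
\emph{overwrite} each site independently with probability $\zeta$: its hypotheses
all become non-null and receive new p-values, from a joint law that depends only
on the site size.

The law $\bQ_0$ is a mixture of random-site models. Every $\bQ_\zeta$ is a
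mixture of fixed designs, because given the labels, the null set and the non-null
p-values, the null p-values are i.i.d.\ uniform. Let
$H^2=\int(\sqrt{d\bP}-\sqrt{d\bQ_\zeta})^2$, computed for the laws of the
observed data.

\subsection{Two explanations of the same data}

\begin{lemma}\label{lem:two}
There is $c_*>0$ such that, if $a^2+m^{-1}+H^2+\zeta\le c_*a$, every procedure
$\varphi$ with $\FDR\le\alpha$ under $\bQ_\zeta$ has $\Loss(\varphi,a)\ge c_*a$.
\end{lemma}

\begin{proof}
\emph{(a) False discoveries.} Fix $\boldsymbol\theta$ with $|\theta_i|\le2a$ and
put $\ell_k=r(1-|\theta_{I_k}|)/g_{\theta_{I_k}}(P_k)$, computed before any
overwriting. This is the conditional probability that $k$ was generated as a
null. The $\ell_k$ are i.i.d.\ in $[0,1]$. Let $D$ be the Kolmogorov distance
between their empirical and true laws, and put $\omega=a+D$ and
$\eta^2=a^2+1/m$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality gives
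$\E\omega^2\le C\eta^2$. The process
$Z(s)=m^{-1}\sum_k(s-\ell_k)_+-\E_{\boldsymbol\theta}(s-\ell_1)_+$ is centered,
$D$-Lipschitz and zero at $s=0$. By \eqref{eq:dual}, for $0\le u\le\frac7{16}$,
\[
\frac{1}{K_0m}\sum_k(2u-\ell_k)_+=u^2+\xi(u),\qquad
\xi(u)=\frac{u^2}{N}\sum_i\frac{|\theta_i|}{1-|\theta_i|}+\frac{Z(2u)}{K_0}.
\]
Here $\xi(0)=0$ and $\xi$ is $C\omega$-Lipschitz.

Put $y=R/(K_0m)$ and $\bar y=\min\{y,\frac7{16}\}$, and let $m'$ be the number of
overwritten hypotheses. Let $\bar V$ be the sum of $\ell_k$ over the rejected
hypotheses that were not overwritten. It is the conditional mean of $V$ given
$\boldsymbol\theta$, the labels, the original p-values, the overwriting and the
randomization of $\varphi$. Summing $\ell_k\ge2\bar y-(2\bar y-\ell_k)_+$ gives
\begin{equation}\label{eq:V}
\frac{\bar V}{K_0m}\ge2\bar yy-\bar y^2-\xi(\bar y)-\frac{2\bar ym'}{K_0m}.
\end{equation}

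\emph{(b) The false discovery proportion.} For $y>0$ we have
$|\xi(\bar y)/y-\xi(\alpha)/\alpha|\le C\omega|y-\alpha|$. If
$|y-\alpha|\le\alpha/2$ this follows from the Lipschitz bound, and otherwise both
terms are $O(\omega)$. Dividing \eqref{eq:V} by $y$ therefore yields
\begin{equation}\label{eq:FDP}
\frac{\bar V}{R\vee1}\ge\bar y-\frac{\xi(\alpha)}\alpha-C\omega|y-\alpha|-\frac{Cm'}m .
\end{equation}
For $C$ large this also holds at $y=0$.

\emph{(c) True discoveries.} Suppose $m'=0$. We claim that
\begin{equation}\label{eq:TP}
\frac{R-\bar V}{K_0m}\le\alpha^2+(1-2\alpha)\bar y-c(y-\alpha)^2+\xi(\alpha)+C\omega|y-\alpha|.
\end{equation}
For $y\le\frac7{16}$, use \eqref{eq:V} and
$y-y^2=\alpha^2+(1-2\alpha)y-(y-\alpha)^2$. For $y>\frac7{16}$, the left side is
at most $\sum_k(1-\ell_k)/(K_0m)\le\frac14+C\omega$. In that case
$\frac14\le\alpha^2+(1-2\alpha)\bar y-\frac1{32}$ and
$\frac3{16}\le y-\alpha\le1/K_0$, which proves the claim.

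\emph{(d) Change of measure.} Put $v^2=\E_{\bP}(y-\alpha)^2$. Including the
randomization of $\varphi$ in the data does not change $H$. For densities $p,q$
we have $q\le2p+2(\sqrt q-\sqrt p)^2$ and
$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Since $y$ is bounded and
$|\bar y-\alpha|\le\min\{1,|y-\alpha|\}$, Cauchy--Schwarz gives
\[
\E_{\bQ_\zeta}(y-\alpha)^2\le2v^2+CH^2,\qquad
|\E_{\bQ_\zeta}\bar y-\E_{\bP}\bar y|\le2vH+H^2 .
\]
The mean of $\xi(\alpha)$ is $\alpha^2a+O(a^2)$ under $\bP$ and
$\alpha^2a/2+O(a^2)$ under $\bQ_\zeta$. The FDR bound and \eqref{eq:FDP} now imply
\[
\E_{\bP}\bar y\le\alpha+\alpha a/2+C(\eta+H)v+C(\eta^2+H^2+\zeta).
\]
Insert this in the $\bP$-expectation of \eqref{eq:TP}, and absorb the terms
linear in $v$ into $-cv^2$:
\[
\frac{\E_{\bP}[R-V]}{K_0m}\le\alpha(1-\alpha)+\alpha^2a+\frac{\alpha(1-2\alpha)a}2+C(\eta^2+H^2+\zeta).
\]
On the same scale the benchmark is
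$\alpha(1-\alpha)/(1-a)\ge\alpha(1-\alpha)(1+a)$. The difference is at least
$\alpha(1-2\alpha)a/2-C(\eta^2+H^2+\zeta)$. The maximum over $\boldsymbol\theta$
is at least the average, and $K_0/(1-\pi_0)\ge K_0$, so the lemma follows.
\end{proof}

\subsection{The likelihood ratio at one site}

We will take $a=c_1\dr$ or $a=c_1(n\log m)^{-2/3}$ with a small constant $c_1$.
In both cases $a\sqrt{n\log m}\to0$ and $a^2+1/m=o(a)$, uniformly over
$N\le m/\log^2m$.

Given the labels, the sites are independent under $\bP$ and $\bQ_0$, and the two
laws of a site differ only through its signs $\epsilon_1,\dots,\epsilon_T$. Let
$e_j$ be their $j$th elementary symmetric polynomial, $X=e_1$, and
\[
\Phi(\theta)=\tfrac12\prod_l(1+\theta\epsilon_l)+\tfrac12\prod_l(1-\theta\epsilon_l)
=\sum_{j\text{ even}}e_j\theta^j .
\]
Relative to fair signs, the two densities are $p=\Phi(a)$ and
$q=\frac34+\frac14\Phi(2a)$. Their terms of degree $0$ and $2$ agree.

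Call the site \emph{typical} if $T\le n$ and $|X|\le3\sqrt{n\log m}$.
Unconditionally, $T$ is binomial with mean $rn/2$. By the Chernoff and Hoeffding
bounds, a site is atypical with probability at most $m^{-3}$ under either law,
for large $m$. At a typical site put $\Lambda=\max\{|X|,\sqrt n\}$. For complex
$\theta$ with $|\theta|=1/\Lambda$ we have
$|\Phi(\theta)|\le\exp(|\theta X|+T|\theta|^2)\le\exp(2)$. Cauchy's estimate gives
$|e_j|\le\exp(2)\Lambda^j$ for even $j$. Also $p\ge(1-a^2)^{T/2}\ge\frac12$ by the
AM--GM inequality. As $a\Lambda\to0$, summing over $j\ge4$ gives
\begin{equation}\label{eq:LR}
|q/p-1|\le Ca^4(X^4+n^2)\qquad\text{at a typical site.}
\end{equation}

\paragraph{The random-site bound.} Take $\zeta=0$ and $a=c_1\dr$. Since
$a\sqrt n\le1$, we have $\E_{\bP}[X^8;\,T\le n]\le Cn^4$. Squared Hellinger
distance is subadditive over independent sites, and
$(\sqrt q-\sqrt p)^2\le p\,(q/p-1)^2$. Averaging over the labels and using
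\eqref{eq:LR},
\[
H^2\le CNn^4a^8+2Nm^{-3}\le Cc_1^7a+2m^{-2}.
\]
For small $c_1$, Lemma~\ref{lem:two} applies to every $\varphi\in\Cr$. Hence
$\Delta(\Cf)\ge\Delta(\Cr)\ge c\,\dr$.

\paragraph{The fixed-design bound.} Take $a=c_1(n\log m)^{-2/3}$. By
\eqref{eq:LR}, $|q/p-1|\le\zeta:=Ca^4n^2\log^2m=Cc_1^3a$ at typical sites. Let
$\mu_s,\nu_s$ be the laws of the p-values of a site of size $s$ under $\bP$ and
$\bQ_0$. The signed measure $\mu_s-(1-\zeta)\nu_s$ has total mass $\zeta$. Its
negative part is carried by the atypical outcomes, so the mass $\beta_s$ of that
part is at most their $\nu_s$-probability.

Overwrite with the normalized positive part. The resulting law of the site is
within $2\beta_s$ of $\mu_s$ in $L^1$. Summing over sites and averaging over the
labels gives $H^2\le2Nm^{-3}$. For small $c_1$, Lemma~\ref{lem:two} applies to
every $\varphi\in\Cf$. Thus $\Delta(\Cf)\ge c(n\log m)^{-2/3}$, which completes
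the lower bounds.\qed

\section{Fourth-moment BH: validity and power}
\label{app:upper}

In Appendices~\ref{app:site} and~\ref{app:valid} all constants are absolute. We
take $n\ge n_0$ with $n_0$ large; in particular $8\delta\le1$.

\subsection{The score of one site}
\label{app:site}

\begin{lemma}\label{lem:site}
Let $n/4\le T\le n$, $0<b\le1$ and $\sigma^2=n+n^{-2}b^{-6}$. Let $f$ be the score
of Step~3, computed from $T$ independent signs with sum $X$. There is a constant
$C_0$ such that, in each of the cases
\begin{itemize}
\item[\rm(R)] the signs are i.i.d.\ with mean $\theta$, and $J=T|\theta|$;
\item[\rm(F)] $j$ signs are deterministic, the others are fair,
$b\ge8n^{-2/3}$, and $J=j+C_0$,
\end{itemize}
there is a function $W$ of the signs with $W\le J-f$, $\E W=0$ and
$\E W^2\le C\sigma^2$. Moreover,
\begin{equation}\label{eq:var}
\Var f\le C\bigl(\sigma^2+T\,|\E X|^6/(Tb)^6\bigr).
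\end{equation}
\end{lemma}

\begin{proof}
\emph{(a) A formula.} Put $h=Tb$ and $k_l=T^l/(T(T-1)\cdots(T-l+1))$ for $l=2,4$,
so that $1\le k_l\le1+C/T$. For $j$ signs with sum $w$, Newton's identities give
$2e_2=w^2-j$ and $24e_4=w^4-6jw^2+8w^2+3j(j-2)$. Define
\[
F(w,j)=\frac{3k_2(w^2-j)}{2h}-\frac{k_4\{w^4-6jw^2+8w^2+3j(j-2)\}}{2h^3}.
\]
Then $f=F(X,T)$. In case (F), $\E f=F(w,j)$ with $w$ the sum of the deterministic
signs, because a product containing a fair sign has mean zero. Put
$\lambda=k_2+2k_4j/h^2$. Since $8w^2+3j(j-2)\ge0$,
\begin{equation}\label{eq:F}
F(w,j)\le\frac{3\lambda w^2}{2h}-\frac{w^4}{2h^3}
\le\min\bigl\{\lambda^{3/2}|w|,\ \tfrac98\lambda^2h\bigr\}.
\end{equation}
The last step uses \eqref{eq:quartic} with $h\sqrt\lambda$ in place of $b$, and
maximization over $w$.

\emph{(b) The mean.} We show that $\E f\le J$. In case (R) this is
\eqref{eq:quartic}. In case (F), $h^3=T^3b^3\ge32T$. If $j\le4h$, then
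$\lambda^{3/2}\le1+C/h$, so $F(w,j)\le j+C_0$. If $j>4h$, then for large $n_0$,
\[
\tfrac98\lambda^2h\le\tfrac52h+10j^2/h^3\le\bigl(\tfrac58+\tfrac{10}{32}\bigr)j\le j .
\]

\emph{(c) The variance.} Put $\mu=\E X$ and note that $|\mu|\le J$. Hoeffding's
inequality gives $\|X^l-\mu^l\|_2\le C\sqrt T(|\mu|+\sqrt T)^{l-1}$ for $l=2,4$.
The standard deviation of $f$ is therefore at most
$C\sqrt T\{1+(|\mu|+\sqrt T)^3/h^3\}$. Since $\sigma\asymp\sqrt T+T^2/h^3$, this
proves \eqref{eq:var}.

\emph{(d) A one-sided bound.} Apply \eqref{eq:F} with $j=T$. If $h^2\le T$, then
$f\le\frac98\lambda^2h\le CT^2/h^3$. If $h^2>T$, then
$\lambda^{3/2}\le1+CT/h^2$, and $f>0$ forces $|X|\le Ch$. In that case
$f\le|X|+CT/h\le|X|+C\sqrt T$. Thus $f\le|X|+C\sigma$ always. The negative part of
$W_0=J-f$ is at most $|X-\mu|+C\sigma$, so its $L^2$ norm is at most $C_2\sigma$
for a constant $C_2$.

\emph{(e) Construction of $W$.} Put $\Lambda=\max\{h,\sqrt T\}$ and let $C_3$ be
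a large constant. If $|\mu|\le C_3\Lambda$, take $W=W_0-\E W_0$ and use (b) and
(c). Otherwise, by Chebyshev's inequality, $|X|\ge C_3\Lambda/2$ with probability
at least $\frac12$. On that event $X^2\ge6\lambda h^2$, and \eqref{eq:F} gives
\[
W_0\ge\frac{X^4}{4h^3}\ge\frac{C_3^4}{64}\max\{h,T^2/h^3\}\ge2C_2\sigma ,
\]
where we used $\max\{h,T^2/h^3\}\ge\sqrt T$. Hence $W_1=\min\{W_0,2C_2\sigma\}$ has
nonnegative mean and $L^2$ norm at most $3C_2\sigma$. Take $W=W_1-\E W_1$.
\end{proof}

Since $b_i\ge\delta\ge\dr$, the scales $\sigma_i$ of the sites satisfy
\begin{equation}\label{eq:sumsig}
\sum_i\sigma_i^2\le m+\frac{m^2\delta}{Nn^4\delta^7}\le2m^2\delta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:valid}}
\label{app:valid}

Condition on the labels and, under Assumption~\ref{ass:fix}, on the non-null
p-values. The hypotheses are then independent. Let $m_0$ be the conditional
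expected number of nulls.

\emph{(a) Leaving one out.} Let $M^{(k)}$ and $R^{(k)}$ be the values of $M$ and
$R$ when $P_k$ is replaced by $0$. If $k$ is rejected, then $P_k\le\frac12$, so
$M=M^{(k)}$, $R=R^{(k)}$ and $P_k\le\alpha R^{(k)}/M^{(k)}$. Integrating over
$P_k$ gives
\begin{equation}\label{eq:loo}
\FDR\le\alpha\sum_k\PP(k\text{ is null})\,\E[1/M^{(k)}].
\end{equation}
This bound is standard \citep[see][Thm.~3.1]{GR}. It remains to show that
$m_0\E[1/M^{(k)}]\le1$. This is immediate if $m_0\le m/4$, so assume $m_0>m/4$.
In the rest of the proof $P_k$ is set to $0$.

\emph{(b) A lower bound on $Y$.} Under Assumption~\ref{ass:fix}, let $J_i$ be the
number of non-null tail p-values at site $i$. Under Assumption~\ref{ass:ran}, let
$J_i=T_i|\theta_i|$, where $\theta_i$ is the mean sign at site $i$ (zero if its
tail has no mass). If $p_\pm$ are the window probabilities of that site, then
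$2(p_++p_-)(1-|\theta_i|)=4\min\{p_+,p_-\}\ge r_0^{(i)}$. In either model,
$Y_0=2\sum_i(T_i-J_i)$ is thus a sum of at most $m$ independent variables in
$[0,2]$, with mean at least $m_0-1$ and variance at most $m$.

Fix one of the two groups of sites (any grouping will do for the preset
version). Condition on which p-values lie in the tail and on the data of the other
group. The $b_i$ in our group are then fixed, and its sites are independent.
Lemma~\ref{lem:site} gives a variable $W_i$ at each regular site; put $W_i=0$ at
the others. By \eqref{eq:sumsig}, the sum of the $W_i$ over either group has mean
zero and variance at most $Cm^2\delta$. The constant $C_0$ occurs only when
$\delta=\df$, and then $N\le m\delta$. Therefore
\[
Y\ge Y':=Y_0+2\sum_iW_i+(C_1-2C_0)m\delta .
\]
For large $C_1$ we have $\mu':=\E Y'\ge m_0+C_1m\delta/2$. Also
$\Var Y'\le Cm^2\delta$, with $C$ independent of $C_1$.

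\emph{(c) The reciprocal.} Put $M'=\max\{Y',m/4\}$. In the identity
\[
\frac1{M'}=\frac1{\mu'}-\frac{M'-\mu'}{\mu'^2}+\frac{(M'-\mu')^2}{\mu'^2M'}
\]
we have $M'\ge Y'$, $|M'-\mu'|\le|Y'-\mu'|$ and $\mu'M'\ge m^2/16$. Hence
\[
\E\frac1{M^{(k)}}\le\frac{1+16\Var(Y')/m^2}{\mu'}
\le\frac{1+C\delta}{m_0+C_1m\delta/2}\le\frac1{m_0}
\]
once $C_1\ge2C$.\qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}
\label{app:power}

Fix $\boldsymbol\theta\in\{\pm a\}^N$. Each $T_i$ is binomial with mean in
$[n/3,n/2]$, and $n\ge\log^2m$. All sites are therefore regular outside an event
of probability $O(m^{-10})$.

\emph{(a) Tuning.} We claim that $\|b_i-a\|_8\le C\delta$. This is clear for
$b_i=b_*:=\max\{a,8\delta\}$. For the cross-fit version, condition on the tail
counts and suppose that all sites are regular. The $U_{2,l}$ are independent with
mean $a^2$, and $\|U_{2,l}-a^2\|_8\le C(a/\sqrt n+1/n)$. The
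Marcinkiewicz--Zygmund inequality gives
\[
\|\bar U-a^2\|_8\le C\Bigl(\frac a{\sqrt m}+\frac1{n\sqrt N}\Bigr)\le C(a\delta+\delta^2).
\]
Here we used $N\ge m^{2/5}$, which implies $\delta\ge m^{-2/5}$ and
$Nn^2\delta^4\ge1$. Since $|b_i-b_*|\le|\bar U-a^2|/b_*$, and $|b_i-a|\le1$ on the
exceptional event, the claim follows.

\emph{(b) The estimate.} Put $z=Y/(m\pi_0)-1$. Let $\bar f_i$ be the conditional
mean of $f_i$ given the tail counts and the data of the other group. Then
\[
m\pi_0z=\Bigl\{2(1-a)\sum_iT_i-m\pi_0\Bigr\}+2\sum_i(T_ia-\bar f_i)
+2\sum_i(\bar f_i-f_i)+C_1m\delta .
\]
The first term is centered, with variance at most $m$. At a regular site,
\eqref{eq:quartic} gives
\[
0\le T_ia-\bar f_i\le\tfrac32n\,|b_i-a|\,(1+|b_i-a|/\delta)^3 .
\]
By (a), the second term has $L^2$ norm at most $Cm\delta$. Also by (a),
$\E(a/b_i)^6\le C$. Applying \eqref{eq:var} and \eqref{eq:sumsig} to each group
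shows that the third term is centered, with variance at most $Cm^2\delta$. Thus
\begin{equation}\label{eq:z}
\E z\le C\delta,\qquad \E z^2\le C\delta .
\end{equation}

\emph{(c) The rejections.} Following \eqref{eq:ty}, write the numbers of all
p-values and of non-null p-values in $(0,t(y)]$ as $K_am(y+Z_1(y))$ and
$K_am(y-y^2+Z_2(y))$. The processes $Z_1,Z_2$ are centered and bounded. Put
$d=m^{-1/2}\log m$. Apply Bernstein's inequality on a grid of mesh $1/m$, and use
monotonicity of the counts between grid points. Outside an event of probability
$O(1/m)$, for $l=1,2$ and all $y\in[0,\frac38]$,
\[
|Z_l(\alpha)|\le d,\qquad
|Z_l(y)-Z_l(\alpha)|\le d\sqrt{|y-\alpha|}+d^2\le(y-\alpha)^2+2d^{4/3}.
\]
Suppose these bounds hold. For a large constant $C_4$, put
\[
y=\alpha+Z_1(\alpha)-\alpha z-C_4(z^2+d^{4/3}),\qquad z_0=\min\{1/C_4,\alpha/8\}.
\]
If $|z|\le z_0$ and $m$ is large, then $M=Y$ and
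$|y-\alpha|\le2(|z|+d)\le\alpha/2$. Step~4 rejects every p-value in $(0,t(y)]$ as
soon as $Mt(y)$ is at most $\alpha$ times their number. This condition reads
$(1+z)y^2\le\alpha(y+Z_1(y))$. It holds for large $C_4$, because
\[
(1+z)y^2-\alpha(y+Z_1(y))=\alpha\{y-\alpha+\alpha z-Z_1(\alpha)\}+O(z^2+d^{4/3})
\]
with an implied constant independent of $C_4$. Consequently
\[
\frac{R-V}{K_am}\ge\alpha(1-\alpha)+(1-2\alpha)\{Z_1(\alpha)-\alpha z\}+Z_2(\alpha)-C(z^2+d^{4/3}).
\]
After enlarging $C$, the right side is negative whenever $|z|>z_0$, so the
inequality holds there too. On the exceptional event the right side is bounded
above by a constant. Taking expectations and using \eqref{eq:z}, the loss is at
most $C(\delta+d^{4/3})$. Since $\delta\ge m^{-4/7}$, this is at most
$C\delta$.\qed

\paragraph{The one-threshold variant.} In Section~\ref{sec:comm}, $\tilde t$ is a
function of $M$. If $\tilde t=0$, almost surely no null is rejected. Otherwise
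$\1\{k\text{ rejected}\}/(R\vee1)\le\alpha\1\{P_k\le\tilde t\}/(M\tilde t)$. So
\eqref{eq:loo}, and hence validity, still holds. When $|z|\le z_0$, we have
$\tilde t=t(y)$ with $y=\alpha/(1+z)-\pi_0d$. By the DKW inequality, for any fixed
$c>0$ both $Z_l$ are uniformly at most $cd$ in absolute value with probability
$1-O(1/m)$. For small $c$ the check then succeeds, and
$(R-V)/(K_am)\ge\alpha(1-\alpha)-\alpha(1-2\alpha)z-C(z^2+d)$. As above, the loss
is at most $C(\delta+d)$, and $d=o(\delta)$ for $N\ge m^{2/5}$.

\section{Proof of Theorem~\ref{thm:extreme}}
\label{app:extreme}

Constants here depend only on $\alpha$ and $L$. For $x\in[0,\infty)^L$ write
$|x|=\sum_lx_l$, and for $x\ne0$ put $\rho(x)=1-L\min_lx_l/|x|\in[0,1]$.

\emph{(a) A polynomial minorant.} Let $\mathcal Z=\{0,2/L\}^L\setminus\{0\}$. Choose
a polynomial $\psi_0$ of degree at most $2|\mathcal Z|$ with
$e^{-|z|}\psi_0(z)=\rho(z)-\alpha/8$ for all $z\in\mathcal Z$. Put
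\[
\psi(x)=\psi_0(x)-C_5\prod_{z\in\mathcal Z}\|x-z\|_2^2 .
\]
By continuity, $e^{-|x|}\psi_0(x)\le\rho(x)$ on a neighbourhood of $\mathcal Z$.
Outside it, the ratio of $\psi_0$ to the product is bounded, so $\psi\le0$ there
for large $C_5$. Thus $e^{-|x|}\psi(x)\le\rho(x)$ for all $x\ne0$, and the gap is
$\alpha/8$ on $\mathcal Z$. Write $\psi(x)=\sum_uw(u)x^u/u!$ in multi-index
notation. The function $w$ has finite support. If $U$ has independent Poisson
coordinates with mean vector $x$, then $\E w(U)=e^{-|x|}\psi(x)$.

\emph{(b) The random-site procedure.} Let $u_k$ be the vector of cell counts of
the \emph{other} observations in the block of $(I_k,P_k)$, and put
$G=m^{-1}\sum_kw(u_k)$. Reject every hypothesis if $G\ge1-\alpha/2$, and none
otherwise.

Consider any random-site model, with overall null rate $\pi_0$. Let $p_B$ be the
vector of cell probabilities of block $B$. The null mass of a block is spread
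equally over its cells, so $\sum_B|p_B|\rho(p_B)\le1-\pi_0$, where the sum is over
blocks of positive mass. Given that $k$ lies in $B$, the vector $u_k$ records
$m-1$ independent trials with cell probabilities $p_B$. If $|p_B|\le m^{-3/4}$,
its law is within $m|p_B|^2+|p_B|=o(1)$ in total variation of the Poisson law with
mean $mp_B$. Otherwise both laws give probability $o(1)$ to the support of $w$.
Uniformly over all models, therefore,
\[
\E G=\sum_B|p_B|\,e^{-m|p_B|}\psi(mp_B)+o(1)\le1-\pi_0+o(1).
\]
Each block contributes a bounded amount to $mG$, and changing one observation
affects at most two blocks. The Efron--Stein inequality gives $\Var G=O(1/m)$.

If $\pi_0\le\alpha$, the FDR is at most $\pi_0$. If $\pi_0>\alpha$, the probability
of rejecting is $O(1/m)$. The procedure thus belongs to $\Cr$ for large $m$. Under
$\PP_S$ with $S$ balanced, every nonzero $mp_B$ is within $o(1)$ of a point of
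$\mathcal Z$. At that point $\rho=1$, unless $B$ lies entirely in $S$. Such blocks
have total mass at most $2^{2-L}+o(1)\le\alpha/8+o(1)$. Hence
$\E_SG\ge1-\alpha/4-o(1)$, and the power is $1-O(1/m)$.

\emph{(c) A second explanation.} Put $\mu=1/L$. Include each cell in $S$
independently with probability $\frac12$. Give each included cell a
Poisson$(2\mu)$ number of uniformly placed points. The cell counts are i.i.d., with
generating function
\[
\frac{1+e^{2\mu(s-1)}}2=e^{(\mu-\mu^2)(s-1)}\cdot\chi(s),\qquad
\chi(s)=e^{\mu^2(s-1)}\cosh(\mu(s-1)).
\]
The coefficient of $s^j$ in $\chi$ is
\[
\frac{e^{-\mu^2}\mu^j}{2\,j!}\bigl\{e^{-\mu}(1+\mu)^j+e^{\mu}(\mu-1)^j\bigr\}.
\]
It is nonnegative, because $(1+\mu)/(1-\mu)\ge e^{2\mu}$. So $\chi$ is a probability
generating function, with mean $\mu^2$ and finite variance. The same point
configuration can therefore be generated as the union of two independent
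processes. The first is a homogeneous Poisson process with rate $\mu-\mu^2$ per
cell, whose points we declare null. The second has i.i.d.\ cell counts with
generating function $\chi$ and uniform positions, and we declare its $m_1$ points
non-null. Note that $\E m_1=m/L$.

\emph{(d) Fixing the total.} Condition on the event that there are exactly $m$
points, and list them in random order. This event has probability at least
$c/\sqrt m$. Indeed, $\bigl||S|-Lm/2\bigr|\le\sqrt{Lm}$ with probability at least
$\frac34$, and the total is then Poisson with mean $m+O(\sqrt m)$. By Chebyshev's
inequality, the events that $S$ is unbalanced and that $m_1>2m/L$ have probability
$O(m^{-0.8})$ before conditioning. Their conditional probabilities are thus $o(1)$.

In the first description, the conditional law of the data is a mixture of the
$\PP_S$, with weight $1-o(1)$ on balanced sets. In the second it is a mixture of
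fixed designs, because we conditioned only on a count. For $\varphi\in\Cf$, the
second description gives
\[
\alpha\ge\E\frac V{R\vee1}\ge\E\frac{R-m_1}m\ge\E\frac Rm-\frac2L-o(1).
\]
The law of $R$ is the same in both descriptions. Some balanced $S$ therefore has
$\E_S[R/m]\le\alpha+2/L+o(1)$.\qed

\end{document}
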